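# A normalized Krasnoselski–Mann-type inertial method for split generalized mixed equilibrium and hierarchical fixed point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chuasuk and Kaewcharoen proved weak convergence of an inertial method for split generalized mixed equilibrium and hierarchical fixed point problems, under a hypothesis on the iterates that cannot be checked in advance. We modify the method by normalizing the fixed point residuals and adding an anchor. Assuming that a common solution exists, we prove strong convergence in two situations, with no hypothesis on the iterates and with arbitrary inertial parameters in $[0,\theta]$, $\theta<1$.

First, one explicit choice of weights works whenever some of the mappings satisfy a Slater condition and the others satisfy a Hölder error bound. In particular, no error bound is needed if the common fixed point set has an interior point, and exact common fixed points then recur with bounded gaps. Second, for all demicontractive mappings with demiclosed residuals, convergence holds if the anchor weights decay slowly enough, the threshold depending on the problem. A planar example shows that no method depending continuously on the mapping can solve all problems with an interior point.

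**Keywords:** Hierarchical fixed point problem; Split generalized mixed equilibrium problem; Slater condition; Inertial method; Strong convergence

## 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex. Given a bifunction $F:C\times C\to\mathbb R$, a mapping $f$ and a proper function $\phi:C\to\mathbb R\cup\{+\infty\}$, the generalized mixed equilibrium problem asks for $x^*\in C$ with

$$F(x^*,y)+\langle fx^*,y-x^*\rangle+\phi(y)-\phi(x^*)\ge0\quad\text{for all }y\in C.\tag{1}$$

We write $\mathrm{GMEP}(F,f,\phi)$ for its solution set. The choice $f=0$, $\phi=0$ gives an equilibrium problem, and $F=0$, $\phi=0$ gives a variational inequality.

The split version couples (1) to a second problem, with data $(G,g,\varphi)$ on $Q$, through a bounded linear operator $A:H_1\to H_2$. Its solution set is

$$\Omega=\{x\in\mathrm{GMEP}(F,f,\phi):Ax\in\mathrm{GMEP}(G,g,\varphi)\}.$$

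Next, let $S,T^1,\dots,T^N:C\to H_1$ and $\Gamma=\bigcap_i\operatorname{Fix}(T^i)$. The hierarchical fixed point problem of Moudafi and Maingé [20] asks for $x^*\in\Gamma$ with

$$\langle x^*-Sx^*,y-x^*\rangle\ge0\quad\text{for all }y\in\Gamma.\tag{2}$$

Its solution set is denoted by $\Phi$. Our aim is to find a point of $\Psi=\Omega\cap\Phi$.

In 2007, Moudafi [19] studied a Krasnoselski–Mann iteration for (2). Split equilibrium constraints were added by Kazmi et al. [15], and strictly pseudocontractive nonself-mappings by Kim and Majee [16]. In 2021, Chuasuk and Kaewcharoen [11] proposed the inertial scheme

$$\begin{aligned}
w_n&=x_n+\theta_n(x_n-x_{n-1}),\\
u_n&=(1-\alpha_n)w_n+\alpha_n\bigl(\beta_nSw_n+(1-\beta_n)T_n^N\cdots T_n^1w_n\bigr),\\
x_{n+1}&=U_n\bigl(u_n+\delta_nA^*(V_n-I)Au_n\bigr).
\end{aligned}\tag{3}$$

Here $S$ is nonexpansive, $T_n^i$ is a projected relaxation of a strict pseudocontraction $T^i$, and $U_n,V_n$ are forward–backward operators of the two equilibrium problems. The inertia is restricted so that $\sum\theta_n\|x_n-x_{n-1}\|<\infty$. Their Theorem 3.1 asserts weak convergence to a point of $\Psi$ under conditions that include

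$$\sum_n\beta_n<\infty,\qquad \lim_{n\to\infty}\frac{\|u_n-w_n\|}{\alpha_n\beta_n}=0.\tag{4}$$

The second condition concerns the unknown iterates, and it fails on very simple problems. Take $C=\mathbb R$, $T^i=I$, $S=0$, $\theta_n=0$ and trivial equilibrium data. Then $x_{n+1}=(1-\alpha_n\beta_n)x_n$, and the quotient in (4) equals $|x_n|$. If $\alpha_n\beta_n<1$ for all $n$, then (4) holds only when $x_1$ is already the solution.

For a merely monotone $I-S$, the convergence theorems that avoid (4) typically control how fast the lower-level residual grows away from its zero set. Yao et al. [24] use a Hölder error bound. Boţ et al. [9, 10] obtain weak convergence for bilevel optimization under summability conditions of the type introduced by Attouch and Czarnecki [2]. Closest to our result, Qu et al. [22] combine inertia, exterior penalization and Tikhonov regularization, and obtain strong convergence under a condition of that type. Estimates of the outer gap at averaged iterates are given in [13, 14].

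In this paper we show that growth of the residual can be replaced by an interior point condition on its zero set. Our method uses only the direction of $x-T^ix$. Assuming $\Psi\ne\emptyset$, we obtain the following.

1. The iterates converge strongly to $P_\Psi x_0$, for explicit weights, under a qualification (Q) that allows any mixture of a Slater condition and a Hölder error bound. The mappings satisfying the Slater condition need no error bound and no continuity.
2. Without (Q), the same conclusion holds for all the mappings considered in [11], provided that the anchor weights decay slowly enough for the given problem.
3. In both cases (4) and the summability rule for the inertia are removed, and $S$ may be any continuous pseudocontraction of at most linear growth.

To our knowledge, the interior and mixed cases of the first result are new. They cannot be obtained from (3), or from any other scheme that depends continuously on the mappings (Proposition 5.1). Our theorems therefore concern a modified iteration.

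Several ingredients are borrowed. Normalized constraint steps under a Slater condition go back to Polyak [21]. Related steps give finite convergence in feasibility problems [5, 17], and Bello Cruz and Iusem [6] use a Slater point for monotone variational inequalities with a convex inequality constraint. The anchor is the iterative regularization of Bakushinskii and Polyak [3]. The step size $\delta_n$ is that of [11], following López et al. [18]. The weights used to analyze the inertia are due to Attouch and Cabot [1].

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_D$ for the projection onto a closed convex set $D$.

**Definition 2.1** A mapping $T:C\to H_1$ is called

(i) *pseudocontractive* if $I-T$ is monotone;

(ii) *$k$-demicontractive*, where $k<1$, if $\operatorname{Fix}(T)\neq\emptyset$ and

$$\langle x-Tx,x-z\rangle\ge\tfrac{1-k}{2}\|x-Tx\|^2\quad\text{for all }x\in C,\ z\in\operatorname{Fix}(T).\tag{5}$$

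We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. A mapping $f$ is *$\kappa$-inverse strongly monotone* if $\langle fx-fy,x-y\rangle\ge\kappa\|fx-fy\|^2$.

A demicontractive mapping has a closed convex fixed point set. If $T$ is $k$-strictly pseudocontractive, then $I-T$ is $\frac{1-k}2$-inverse strongly monotone. Hence $I-T$ is demiclosed at zero, and $T$ is $k$-demicontractive if it has a fixed point.

For $r>0$ and $x\in H_1$, let $T_r^F(x)$ be the set of $z\in C\cap\operatorname{dom}\phi$ such that

$$F(z,y)+\phi(y)-\phi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in C.$$

The resolvent $T_r^G$ is defined in the same way from $G$ and $\varphi$.

**Lemma 2.2** *Suppose that $F(x,y)+F(y,x)\le0$ on $C\times C$ and that all the sets $T_r^F(x)$ are nonempty. Let $f:H_1\to H_1$ be $\kappa$-inverse strongly monotone. For $0<r<2\kappa$, the mapping $U^{(r)}=T_r^F(I-rf)$ is single-valued and nonexpansive, with fixed point set $\mathrm{GMEP}(F,f,\phi)$. For $p$ in this set and $r\le s<2\kappa$,*

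$$\|U^{(r)}x-p\|^2\le\|x-p\|^2-\Bigl(1-\frac r{2\kappa}\Bigr)\|x-U^{(r)}x\|^2,\qquad \|x-U^{(r)}x\|\le2\|x-U^{(s)}x\|.$$

*Proof* For $z\in C\cap\operatorname{dom}\phi$, let $\mathcal Mz$ consist of all $v$ with $F(z,y)+\phi(y)-\phi(z)\ge\langle v,y-z\rangle$ for every $y\in C$. Then $\mathcal M$ is monotone and $T_r^F=(I+r\mathcal M)^{-1}$. By Minty's theorem, $\mathcal M$ is maximal monotone.

Thus $U^{(r)}$ is the forward–backward operator of $\mathcal M+f$. It is $2\kappa/(4\kappa-r)$-averaged, and its fixed points are the zeros of $\mathcal M+f$ [4, Proposition 26.1]. This gives all assertions except the last. For the last, note that

$$U^{(s)}x=T_r^F\bigl(x-rfx-(1-r/s)(x-U^{(s)}x)\bigr).$$

Hence $\|U^{(s)}x-U^{(r)}x\|\le\|x-U^{(s)}x\|$. ∎

**Lemma 2.3** (see [23]) *Let real sequences satisfy $\xi_{k+1}\le(1-\gamma_k)\xi_k+\gamma_k\chi_k$, where $\gamma_k\in[0,1]$ and $\sum\gamma_k=\infty$. Then $\limsup\xi_k\le\limsup\chi_k$.*

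**Lemma 2.4** *Let $D$ be nonempty, closed and convex, let $\{w_n\}$ be bounded, and let $d_n\ge0$. Suppose that $w\in D$ whenever $w_n\rightharpoonup w$ and $d_n\to0$ along a subsequence. Let $\operatorname{av}_k$ denote convex averages over finite sets of indices whose minima tend to infinity. If $\operatorname{av}_k(d_n)\to0$, then every weak cluster point of $\{\operatorname{av}_k(w_n)\}$ lies in $D$.*

*Proof* Let $\bar w$ be such a cluster point, and put $\ell(x)=\langle\bar w-P_D\bar w,x-P_D\bar w\rangle$. Then $\ell\le0$ on $D$. Fix $\delta>0$. By the hypothesis and weak compactness, there is $\tau>0$ such that $\ell(w_n)\le\delta$ whenever $n\ge1/\tau$ and $d_n\le\tau$. Consequently,

$$\ell(w_n)\le\delta+\frac{d_n}{\tau}\sup_j|\ell(w_j)|\quad\text{for }n\ge1/\tau.$$

Averaging gives $\|\bar w-P_D\bar w\|^2=\ell(\bar w)\le\delta$. Since $\delta$ is arbitrary, $\bar w\in D$. ∎

## 3 Convergence analysis

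Throughout this section $B=I-S$, and the data satisfy the following.

**Assumption 3.1**

- **A1.** Both triples $(F,f,\phi)$ and $(G,g,\varphi)$ satisfy the hypotheses of Lemma 2.2, with a common constant $\kappa$.
- **A2.** $S$ is continuous and pseudocontractive, and $\sup_{x\in C}\|Sx\|/(1+\|x\|)<\infty$.
- **A3.** For each $i$ there is a closed convex set $K_i\subseteq H_1$ such that $\operatorname{Fix}(T^i)=C\cap K_i$ and $\langle x-T^ix,x-z\rangle\ge0$ for all $x\in C$ and $z\in K_i$.
- **A4.** $\Psi\ne\emptyset$.

Nonempty resolvents, and mappings $f,g$ defined outside $C,Q$, are already needed for (3) to make sense. For real-valued lower semicontinuous convex $\phi,\varphi$, the resolvents are nonempty under the usual conditions on the bifunctions, namely L1–L4 of [11]; see [12]. Every demicontractive mapping satisfies A3 with $K_i=\operatorname{Fix}(T^i)$.

By Minty's lemma,

$$\Phi=\{x\in\Gamma:\langle Bz,x-z\rangle\le0\text{ for all }z\in\Gamma\}.\tag{6}$$

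Together with Lemma 2.2, this shows that $\Psi$ is closed and convex.

For $x\in C$, put $\nu_i(x)=(x-T^ix)/\|x-T^ix\|$ if $T^ix\ne x$, and $\nu_i(x)=0$ otherwise. Define

$$\nu(x)=\sum_{i=1}^N\nu_i(x),\qquad h_i(x)=\inf_{z\in\operatorname{Fix}(T^i)}\langle\nu_i(x),x-z\rangle\ge0.$$

**Condition (Q)** The set $\{1,\dots,N\}$ has a partition into two possibly empty sets $\mathcal I$ and $\mathcal J$ with the following properties.

- **Q1.** There are $\hat z\in\Gamma$ and $\rho>0$ such that the closed ball with center $\hat z$ and radius $\rho$ lies in $K_i$ for every $i\in\mathcal I$.
- **Q2.** With $\Gamma_{\mathcal J}=C\cap\bigcap_{j\in\mathcal J}K_j$, there are $c>0$, $m\ge0$ and $\eta\in(0,1]$ such that

$$\operatorname{dist}(x,\Gamma_{\mathcal J})\le c(1+\|x\|)^m\Bigl(\sum_{j\in\mathcal J}h_j(x)\Bigr)^\eta\quad\text{for all }x\in C.$$

**Algorithm 1** (Normalized Krasnoselski–Mann-type inertial method)

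*Initialization.* Choose $x_0,x_1\in C$ and the following parameters:

- $\theta_n\in[0,\theta]$ with $\theta<1$, $\ \sigma_n\in[\sigma,1-\sigma]$ with $\sigma>0$, and $r_n\in[r,\bar r]\subset(0,2\kappa)$;
- $\varepsilon_n=n^{-a}$ and $\beta_n=n^{-b}$, where $0<a<b\le1$ and $b<2a$;
- an *admissible* sequence $\{\mu_n\}$, meaning that $\mu_n>0$ is nonincreasing, $\mu_n\to0$, and $\mu_n\log(n+1)$ is nondecreasing.

*Step 1.* With $U_n=T_{r_n}^F(I-r_nf)$ and $V_n=T_{r_n}^G(I-r_ng)$, compute

$$\begin{aligned}
w_n&=P_C\bigl(x_n+\theta_n(x_n-x_{n-1})\bigr),&\zeta_n&=(I-V_n)Aw_n,\\
y_n&=w_n-\delta_nA^*\zeta_n,&z_n&=U_ny_n,
\end{aligned}$$

where $\delta_n=\sigma_n\|\zeta_n\|^2/\|A^*\zeta_n\|^2$ if $\zeta_n\ne0$, and $\delta_n=0$ otherwise.

*Step 2.* Compute

$$\begin{aligned}
u_n&=\bigl(1-(2+\mu_n)\beta_n\bigr)w_n+\beta_n(Sw_n+z_n+\mu_nx_0),\\
x_{n+1}&=P_C\bigl(u_n-\varepsilon_n\nu(w_n)\bigr).
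\end{aligned}$$

Increase $n$ by one and return to Step 1.

*Remark 1* One possible choice is $\varepsilon_n=n^{-2/3}$, $\beta_n=n^{-3/4}$ and $\mu_n=1/\log(n+1)$. The algorithm does not use $\|A\|$, the constants of strict pseudocontractivity, or any of the objects in (Q), including the partition.

*Remark 2* Condition Q2 is void when $\mathcal J=\emptyset$. If $T^j$ is $k_j$-demicontractive, then (5) gives $h_j(x)\ge\frac{1-k_j}2\|x-T^jx\|$. For such mappings, Q2 follows from the same inequality with $\|x-T^jx\|$ in place of $h_j(x)$. By the Łojasiewicz inequality [7, Sect. 2.6], that bound always holds in finite dimensions if $C$ is semialgebraic and the $T^j$ are continuous and semialgebraic.

**Theorem 3.1** *Let Assumption 3.1 hold, and let $\{x_n\}$ be generated by Algorithm 1. Then $x_n\to P_\Psi x_0$ in norm in each of the following cases.*

*(a) Condition (Q) holds, and $\{\mu_n\}$ is any admissible sequence.*

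*(b) Every $T^i$ is demicontractive with $I-T^i$ demiclosed at zero, and $\mu_n\ge\bar\mu_n$ for all large $n$. Here $\{\bar\mu_n\}$ is a null sequence that depends only on the problem, $x_0$, $a$ and $b$. Admissible sequences with this property exist.*

*Proof* Put $p=P_\Psi x_0$. The letter $c$ denotes positive constants independent of $n$. The proof has seven steps.

**Step 1: The split step.** Since $V_n$ is nonexpansive and fixes $Ap$, we have $2\langle\zeta_n,Aw_n-Ap\rangle\ge\|\zeta_n\|^2$. In particular, $\zeta_n\ne0$ implies $A^*\zeta_n\ne0$, so $\delta_n$ is well defined.

Let $\pi_n=\|\zeta_n\|^2/\|A^*\zeta_n\|$, with $\pi_n=0$ if $\zeta_n=0$. Then $\|y_n-w_n\|=\sigma_n\pi_n$, $\ \|\zeta_n\|\le\|A\|\pi_n$, and

$$\|y_n-p\|^2\le\|w_n-p\|^2-\sigma_n(1-\sigma_n)\pi_n^2.$$

Put $e_n=\pi_n+\|y_n-z_n\|$. By Lemma 2.2, there is $c_0>0$ with $\|z_n-p\|^2\le\|w_n-p\|^2-2c_0e_n^2$. Hence

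$$\langle w_n-z_n,w_n-p\rangle\ge c_0e_n^2,\qquad\|w_n-z_n\|\le\min\{e_n,\,2\|w_n-p\|\}.\tag{7}$$

Let $V^{(r)}=T_r^G(I-rg)$. Lemma 2.2 also gives $\|y_n-U^{(r)}y_n\|\le2e_n$ and $\|Aw_n-V^{(r)}Aw_n\|\le2\|A\|e_n$. By the demiclosedness principle, along any subsequence,

$$w_n\rightharpoonup w\ \text{ and }\ e_n\to0\quad\Longrightarrow\quad w\in\Omega.\tag{8}$$

**Step 2: An energy inequality.** Put

$$v_n=Bw_n+(w_n-z_n)+\mu_n(w_n-x_0),$$

so that $x_{n+1}=P_C(w_n-\varepsilon_n\nu(w_n)-\beta_nv_n)$. Let

$$\Delta_n=\|x_n-x_{n-1}\|,\qquad M_n=\max\{1,\|x_0-p\|,\dots,\|x_n-p\|\}.$$

Since $x_n\in C$, we have $\|w_n-x_n\|\le\theta\Delta_n$, and so $\|w_n-p\|\le3M_n$. By A2 and (7), $\|v_n\|\le cM_n$. As $\beta_n\le\varepsilon_n$, it follows that

$$\|x_{n+1}-w_n\|\le\|\varepsilon_n\nu(w_n)+\beta_nv_n\|\le c\varepsilon_nM_n.$$

Thus $\Delta_{n+1}\le\theta\Delta_n+c\varepsilon_nM_n$. The sequence $M_n$ is nondecreasing and $\sum_{k\le n}\theta^{n-k}\varepsilon_k=O(\varepsilon_n)$. Therefore

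$$\Delta_n\le c\varepsilon_nM_n.\tag{9}$$

Following [1], define $t_n=1+\theta_n+\theta_n\theta_{n+1}+\cdots$. Then $1\le t_n\le1/(1-\theta)$ and $t_n=1+\theta_nt_{n+1}$. Put $\lambda_n=t_{n+1}\beta_n$ and, for $z\in C$,

$$E_n(z)=\|x_n-z\|^2+(t_n-1)\bigl(\|x_n-z\|^2-\|x_{n-1}-z\|^2\bigr).$$

Nonexpansiveness of $P_C$ gives

$$\begin{aligned}
\|w_n-z\|^2&\le\|x_n-z\|^2+\theta_n\bigl(\|x_n-z\|^2-\|x_{n-1}-z\|^2\bigr)+2\Delta_n^2,\\
\|x_{n+1}-z\|^2&\le\|w_n-z\|^2-2\langle\varepsilon_n\nu(w_n)+\beta_nv_n,w_n-z\rangle+c\varepsilon_n^2M_n^2.
\end{aligned}$$

We add these inequalities and multiply by $t_{n+1}$. This gives

$$E_{n+1}(z)\le E_n(z)-2t_{n+1}\varepsilon_n\langle\nu(w_n),w_n-z\rangle-2\lambda_n\langle v_n,w_n-z\rangle+c\varepsilon_n^2M_n^2,\tag{10}$$

with $c$ independent of $z$. By A3, $\langle\nu(w_n),w_n-z\rangle\ge0$ for $z\in\Gamma$. Moreover, (9) shows that, uniformly for $z$ in bounded sets,

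$$\bigl|E_n(z)-\|x_n-z\|^2\bigr|+\bigl|E_n(z)-\|w_n-z\|^2\bigr|\le c\varepsilon_nM_n^2.\tag{11}$$

**Step 3: The iterates grow at most logarithmically.** Monotonicity of $B$ and (7) give

$$\langle v_n,w_n-p\rangle\ge\langle Bp,w_n-p\rangle+c_0e_n^2+\mu_n\bigl(\|w_n-p\|^2-\langle x_0-p,w_n-p\rangle\bigr).\tag{12}$$

By Young's inequality, the right side is at least $\frac12\mu_n\|w_n-p\|^2-c/\mu_n$. From (10) and (11) we obtain

$$E_{n+1}(p)\le(1-\lambda_n\mu_n)E_n(p)+\lambda_n\mu_n\Bigl[\frac c{\mu_n^2}+c\Bigl(\varepsilon_n+\frac{\varepsilon_n^2}{\beta_n\mu_n}\Bigr)M_n^2\Bigr].$$

Admissibility gives $1/\mu_n\le c\log(n+1)$. Since $b<2a$, the coefficient of $M_n^2$ in the bracket tends to zero. Choose $n_0$ so that, for $n\ge n_0$, this coefficient is at most $1/4$, $\ \lambda_n\mu_n\le1$, and the right side of (11) for $z=p$ is at most $M_n^2/4$.

Both $M_n$ and $1/\mu_n$ are nondecreasing. Induction on $k$ therefore gives

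$$E_k(p)\le\max\{E_{n_0}(p),\ c\mu_n^{-2}+M_n^2/4\}\quad\text{for }n_0\le k\le n.$$

By (11), $M_n^2\le c+c\mu_n^{-2}+M_n^2/2$. Thus

$$M_n\le c/\mu_n\le c\log(n+1).\tag{13}$$

**Step 4: The normalized step controls infeasibility.** In case (b), put $\hat z=p$. In both cases define

$$s_n=n^{-(b-a)/2},\qquad p_n=(1-s_n)p+s_n\hat z\in\Gamma,\qquad D_n=\langle\nu(w_n),w_n-p_n\rangle.$$

Then $\beta_n=s_n^2\varepsilon_n$, and each of the $N$ summands of $D_n$ is nonnegative. Let

$$q(x)=\operatorname{dist}(x,\Gamma)\ \text{ in case (a)},\qquad q(x)=\sum_i\|x-T^ix\|\ \text{ in case (b)}.$$

In either case, along any subsequence,

$$w_n\rightharpoonup w\ \text{ and }\ q(w_n)\to0\quad\Longrightarrow\quad w\in\Gamma.\tag{14}$$

We claim that

$$\varepsilon_nD_n\ge\beta_n\bigl(q(w_n)+\langle Bp,p-w_n\rangle\bigr)-o(\beta_n\mu_n).\tag{15}$$

*Case (a).* Suppose first that $T^iw_n\ne w_n$ for some $i\in\mathcal I$. By Q1 and convexity, $p_n+s_n\rho\,\nu_i(w_n)\in K_i$. Applying A3 at this point gives $D_n\ge s_n\rho$. Consequently,

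$$q(w_n)\le\|w_n-\hat z\|\le\|w_n-\hat z\|\,\frac{D_n}{s_n\rho}.\tag{16}$$

Suppose instead that $w_n\in K_i$ for all $i\in\mathcal I$. Let $y=P_{\Gamma_{\mathcal J}}w_n$ and $d=\|w_n-y\|$. If $d=0$, then $q(w_n)=0$. Otherwise put $\tau=d/(d+\rho)$ and

$$y'=(1-\tau)y+\tau\hat z=(1-\tau)w_n+\tau\Bigl(\hat z+\rho\,\frac{y-w_n}{d}\Bigr).$$

The first expression shows that $y'\in\Gamma_{\mathcal J}$, and the second that $y'\in K_i$ for all $i\in\mathcal I$. Thus $y'\in\Gamma$. We also have $\|y-\hat z\|\le\|w_n-\hat z\|$ and $\sum_{j\in\mathcal J}h_j(w_n)\le D_n$. By Q2,

$$q(w_n)\le d\Bigl(1+\frac{\|w_n-\hat z\|}{\rho}\Bigr)\le cM_n^{m+1}D_n^\eta.\tag{17}$$

Considering $D_n\le s_n$ and $D_n>s_n$ separately, we see that $D_n^\eta\le s_n^\eta+D_n/s_n$. Hence (16) and (17) give, for every $n$,

$$q(w_n)\le cM_n^{m+1}(s_n^\eta+D_n/s_n).$$

Since $p\in\Phi$, we have $\langle Bp,p-w_n\rangle\le\langle Bp,P_\Gamma w_n-w_n\rangle\le\|Bp\|\,q(w_n)$. Therefore

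$$\beta_n\bigl(q(w_n)+\langle Bp,p-w_n\rangle\bigr)\le cM_n^{m+1}s_n^\eta\beta_n+cM_n^{m+1}s_n\,\varepsilon_nD_n.$$

By (13), the first term on the right is $o(\beta_n\mu_n)$, and the second is at most $\varepsilon_nD_n$ for large $n$. This proves (15).

*Case (b).* For $R,s>0$, let

$$\Theta(R,s)=\sup\Bigl(\{0\}\cup\{\langle Bp,p-x\rangle-q(x)/s:\ x\in C,\ \|x\|\le R\}\Bigr).$$

For fixed $R$, we have $\Theta(R,s)\to0$ as $s\downarrow0$. Otherwise there would be $\delta>0$ and a bounded sequence $x'_j\in C$ with $q(x'_j)\to0$ and $\langle Bp,p-x'_j\rangle\ge\delta$. Any of its weak cluster points would lie in $\Gamma$ and contradict $p\in\Phi$.

It follows that

$$\bar\mu_n=\frac1n+\inf\{\mu>0:\Theta(\mu^{-2},s_n)\le\mu^2\}$$

is finite and tends to zero. The inequality inside the braces persists when $\mu$ increases, so it holds for every $\mu\ge\bar\mu_n$. An admissible sequence dominating $\{\bar\mu_n\}$ is

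$$\mu_n=\sup_{k\ge1}\ \bar\mu_k\min\Bigl\{1,\frac{\log(k+1)}{\log(n+1)}\Bigr\}.$$

Now let $\{\mu_n\}$ be any admissible sequence with $\mu_n\ge\bar\mu_n$ for large $n$. By (13), $\|w_n\|\le\mu_n^{-2}$ for large $n$. Hence

$$\beta_n\bigl(q(w_n)+\langle Bp,p-w_n\rangle\bigr)\le2s_n\varepsilon_nq(w_n)+\beta_n\mu_n^2.$$

By (5), $q(w_n)\le cD_n$. This proves (15) in case (b).

**Step 5: Boundedness.** Put $\mathcal E_n=E_n(p_n)$. We apply (10) with $z=p_n$. Three errors arise:

- the last term of (10) is $c\varepsilon_n^2M_n^2$;
- replacing $p_n$ by $p$ in the term containing $v_n$ costs at most $c\beta_ns_nM_n$;
- replacing $E_{n+1}(p_n)$ by $\mathcal E_{n+1}$ costs at most $cM_{n+1}(s_n-s_{n+1})\le cM_{n+1}s_n/n$.

Each error is $o(\beta_n\mu_n)$, by (13) and the conditions on $a$ and $b$. Using (12) and (15), we obtain

$$\begin{aligned}
\mathcal E_{n+1}\le\mathcal E_n&-2\lambda_n\bigl(q(w_n)+c_0e_n^2\bigr)\\
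&-2\lambda_n\mu_n\bigl(\|w_n-p\|^2-\langle x_0-p,w_n-p\rangle+o(1)\bigr).
\end{aligned}\tag{18}$$

By (11) and (13),

$$\mathcal E_n=\|w_n-p\|^2+o(1)=\|x_n-p\|^2+o(1).\tag{19}$$

Since $2\langle x_0-p,w_n-p\rangle\le\|x_0-p\|^2+\|w_n-p\|^2$, we conclude that

$$\mathcal E_{n+1}\le(1-\lambda_n\mu_n)\mathcal E_n+\lambda_n\mu_n\bigl(\|x_0-p\|^2+o(1)\bigr).$$

Thus $\{\mathcal E_n\}$, $\{x_n\}$ and $\{w_n\}$ are bounded.

**Step 6: Block averages cluster in $\Psi$.** Let $n_1=2$, and let $n_{k+1}$ be the least integer such that

$$L_k:=\sum_{n_k\le n<n_{k+1}}\lambda_n\ge\mu_{n_k}^{-1/2}.$$

It exists because $\lambda_n\ge1/n$, and $L_k=\mu_{n_k}^{-1/2}+o(1)$. Put $\gamma_k=\mu_{n_k}L_k$. Then

$$L_k\to\infty,\qquad\gamma_k\to0,\qquad\sum_k\gamma_k\ge\sum_{n\ge2}\lambda_n\mu_n=\infty.$$

Also $\log(n_{k+1}/n_k)\le L_k=O(\sqrt{\log n_k})$. By admissibility, for $n_k\le n\le n_{k+1}$,

$$1\ge\frac{\mu_n}{\mu_{n_k}}\ge\frac{\log(n_k+1)}{\log(n_{k+1}+1)}\longrightarrow1.\tag{20}$$

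Let $\operatorname{av}_k$ be the average over $n_k\le n<n_{k+1}$ with weights $\lambda_n/L_k$, and put $\bar w_k=\operatorname{av}_k(w_n)$. Summing (18) over a block and dividing by $L_k$ gives

$$\operatorname{av}_k\bigl(q(w_n)+c_0e_n^2\bigr)\le c/L_k+c\mu_{n_k}\to0.\tag{21}$$

By (8), (14) and Lemma 2.4, every weak cluster point of $\{\bar w_k\}$ lies in $\Omega\cap\Gamma$.

Fix $z\in\Gamma$. The sequence $E_n(z)$ is bounded and $\varepsilon_n^2=o(\lambda_n)$. Summing (10) over a block therefore gives $\limsup_k\operatorname{av}_k\langle v_n,w_n-z\rangle\le0$. On the other hand, monotonicity of $B$ and (7) give

$$\langle v_n,w_n-z\rangle\ge\langle Bz,w_n-z\rangle-c(e_n+\mu_n).$$

By (21) and the Cauchy–Schwarz inequality, $\operatorname{av}_k(e_n)\to0$. Hence $\limsup_k\langle Bz,\bar w_k-z\rangle\le0$. In view of (6), every weak cluster point of $\{\bar w_k\}$ lies in $\Psi$. Since $p=P_\Psi x_0$,

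$$\limsup_{k\to\infty}\langle x_0-p,\bar w_k-p\rangle\le0.\tag{22}$$

**Step 7: Convergence of the whole sequence.** By (18) and boundedness,

$$\mathcal E_{n'}\le\mathcal E_n+c\gamma_k\quad\text{for }n_k\le n\le n'\le n_{k+1}.\tag{23}$$

Put $\xi_k=\mathcal E_{n_k}$. From (19) and (23), $\operatorname{av}_k\|w_n-p\|^2\ge\xi_{k+1}-o(1)$. We sum (18) over the block once more and use (20). This gives

$$\xi_{k+1}\le\xi_k-2\gamma_k(\xi_{k+1}-\chi_k),\qquad\chi_k=\langle x_0-p,\bar w_k-p\rangle+o(1).$$

Equivalently, $\xi_{k+1}\le(1-\gamma_k')\xi_k+\gamma_k'\chi_k$ with $\gamma_k'=2\gamma_k/(1+2\gamma_k)$. Lemma 2.3 and (22) give $\limsup\xi_k\le0$. By (23), $\limsup\mathcal E_n\le0$, and (19) yields $x_n\to p$. ∎

When all the mappings satisfy the interior condition, we also obtain a feasibility rate. It holds however slowly the residuals grow.

**Theorem 3.2** *Let Assumption 3.1 hold, and let (Q) hold with $\mathcal J=\emptyset$. There is an integer $L$ such that, from some index on, any $L$ consecutive terms of $\{w_n\}$ include a point of $\Gamma$. In particular, $\operatorname{dist}(x_n,\Gamma)=O(n^{-a})$.*

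*Proof* By Theorem 3.1, $M_n$ is bounded. Thus $v_n$ is bounded, and $\Delta_n+\|w_n-x_n\|=O(\varepsilon_n)$.

Let $z=(1-s)y+s\hat z$, where $y\in\Gamma$ and $0<s\le1$. If $w_n\notin\Gamma$, then $\langle\nu(w_n),w_n-z\rangle\ge s\rho$, as in Step 4. For such $n$, (10) gives

$$E_{n+1}(z)\le E_n(z)-2s\rho\,\varepsilon_n+c_1\bigl(\beta_n\|w_n-z\|+\varepsilon_n^2\bigr),\tag{24}$$

with $c_1$ independent of $z$. Take $s=1$. Since $\sum\varepsilon_n=\infty$, $\ \beta_n=o(\varepsilon_n)$ and $E_n(\hat z)$ is bounded, $w_n\in\Gamma$ for infinitely many $n$.

Fix $K$ with $2K\rho\ge c_1+2$. For a large $k$ with $w_k\in\Gamma$, take $y=w_k$ and $s=K\varepsilon_k$. Then $\|x_k-z\|$ and $\|x_{k+1}-z\|$ are $O(\varepsilon_k)$. Also, $\|x_{n-1}-z\|\le\|x_n-z\|+\Delta_n$ implies $E_n(z)\ge-t_n(t_n-1)\Delta_n^2$. Hence there is $c_2$, independent of $k$, with

$$E_{k+1}(z)\le c_2\varepsilon_k^2,\qquad E_n(z)\ge-c_2\varepsilon_k^2\quad\text{for all }n>k.$$

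Fix an integer $L>2c_2$, and suppose that none of $w_{k+1},\dots,w_{k+L}$ lies in $\Gamma$. For these indices, as $k\to\infty$, we have $\|w_n-z\|=O(\varepsilon_k)$, $\ \varepsilon_n/\varepsilon_k\to1$ and $\beta_n/\varepsilon_k\to0$. By (24), each of the $L$ steps lowers $E_n(z)$ by at least $\varepsilon_k^2$ when $k$ is large. This contradicts the two bounds above. The rate follows because consecutive iterates differ by $O(\varepsilon_n)$. ∎

We now specialize to the mappings of [11]. Taking $\phi=\varphi=0$ below gives the corresponding result for split mixed equilibrium problems.

**Corollary 3.3** *Let A1 hold, let $S$ be nonexpansive, let $T^1,\dots,T^N:C\to H_1$ be strictly pseudocontractive, and let $\Psi\neq\emptyset$. Then Algorithm 1 converges strongly to $P_\Psi x_0$ for every admissible $\{\mu_n\}$ that decays slowly enough in the sense of Theorem 3.1(b). It does so for every admissible $\{\mu_n\}$ if either*

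*(i) $\Gamma$ has an interior point, or*

*(ii) $\operatorname{dist}(x,\Gamma)\le c(1+\|x\|)^m\bigl(\sum_i\|x-T^ix\|\bigr)^\eta$ on $C$ for some $c>0$, $m\ge0$ and $\eta\in(0,1]$.*

*Proof* Take $K_i=\operatorname{Fix}(T^i)$ in Theorem 3.1. Condition (Q) holds with $\mathcal J=\emptyset$ in case (i), and with $\mathcal I=\emptyset$ in case (ii) by Remark 2. ∎

## 4 Nash–Cournot oligopolistic market equilibrium problem

Consider $d$ plants owned by several firms, and write $l\sim j$ if plants $l$ and $j$ have the same owner. The outputs $x=(x^1,\dots,x^d)$ range over a compact box $C\subset\mathbb R^d_+$. Plant $j$ has unit cost $c^j$, and the price is $P_0-P_1\sum_lx^l$ with $P_1>0$. The negative marginal profit of the owner of plant $j$ is

$$(Bx)^j=c^j-P_0+P_1\Bigl(\sum_lx^l+\sum_{l\sim j}x^l\Bigr).$$

The affine mapping $B$ is monotone. It is not strictly monotone if some firm owns two plants.

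Suppose the firms share a capacity constraint $x\in K$, known only through a congestion charge. This charge is a continuous monotone mapping $W:\mathbb R^d\to\mathbb R^d$ with $W^{-1}(0)=K$, so $K$ is closed and convex. Assume that some production plan leaves spare capacity, that is, $C\cap\operatorname{int}K\ne\emptyset$.

Put $S=I-B$, $T^1=I-W$ and $K_1=K$, and take trivial equilibrium data, so that $\Omega=C$. Then $\Psi$ is the solution set of the variational inequality for $B$ on $C\cap K$. It is nonempty by compactness. Each of its points is a Nash equilibrium under the shared constraint, because every firm's profit is concave in its own outputs.

Assumption 3.1 and (Q) hold with $\mathcal J=\emptyset$. Therefore Algorithm 1 converges to the point of $\Psi$ nearest to $x_0$, and the distance of $x_n$ from $C\cap K$ is $O(n^{-a})$. No lower bound on the size of the charge outside $K$ is required.

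## 5 Example

The normalized residual is a discontinuous function of the mapping. We show that some discontinuity is unavoidable. The argument is a standard gliding hump construction, in the spirit of the oscillating planar examples in [8].

Let $C=[-1,1]\times[-1,3]$ and $Sx=P_C(x+(0,1))$, and take trivial equilibrium data. Let $\mathcal T$ be the set of firmly nonexpansive mappings $T:C\to C$ that fix every point of $[-1,1]\times[-1,0]$, equipped with the uniform metric. For $T\in\mathcal T$, the solution set $\Phi(T)$ of (2) is nonempty by compactness. By Corollary 3.3(i), Algorithm 1 with the weights of Remark 1 converges to a point of $\Phi(T)$ for every $T\in\mathcal T$.

**Proposition 5.1** *Let $X_n:\mathcal T\to\mathbb R^2$ be continuous for every $n$. Then there is $T\in\mathcal T$ for which $\{X_n(T)\}$ does not converge to a point of $\Phi(T)$.*

*Proof* Suppose the contrary. For $j\ge1$, let

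$$C_j=\{(s,t)\in C:\ t\le4^{-j}(2+(-1)^js)\}.$$

These closed convex sets decrease to $[-1,1]\times[-1,0]$. For numbers $0<\omega_j\le2^{-j}$, put

$$T_k=I-\sum_{j\le k}\omega_j(I-P_{C_j}).$$

This is a convex combination of the identity and projections. Hence $T_k\in\mathcal T$ and $\operatorname{Fix}(T_k)=C_k$. On $C_k$ we have $x-Sx=(0,-1)$. Thus $\Phi(T_k)$ consists of the highest point of $C_k$, whose first coordinate is $(-1)^k$.

We choose the $\omega_j$ recursively. Once $T_k$ is defined, take $n_k>n_{k-1}$ such that the first coordinate of $X_{n_k}(T_k)$ is within $1/4$ of $(-1)^k$. By continuity, there is $\tau_k>0$ such that the first coordinate of $X_{n_k}(T)$ is within $1/2$ of $(-1)^k$ whenever $T\in\mathcal T$ is within $\tau_k$ of $T_k$. Require $\omega_j\le2^{-j}\tau_k/5$ for all $j>k$.

Since $\operatorname{diam}C<5$, the limit $T=\lim T_k\in\mathcal T$ is within $\tau_k$ of $T_k$ for every $k$. The sequence $\{X_n(T)\}$ therefore diverges, a contradiction. ∎

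The proposition applies to (3), with $w_n$ projected onto $C$, for any predetermined weights and for inertia that is either predetermined or given by the largest value allowed in [11]. It also applies to anchored versions with predetermined weights, and to averages of the iterates with predetermined weights.

## 6 Conclusion

We have replaced the hypothesis (4) on the iterates by conditions on the data and parameters, and weak convergence by strong convergence to a specified solution. Under (Q) the weights are explicit and independent of the problem. This includes every family of strict pseudocontractions whose common fixed point set has an interior point, provided that $\Psi\ne\emptyset$.

The results have three limitations. Without (Q), the threshold for the anchor weights depends on the problem and is not explicit. We prove no rate for $\|x_n-P_\Psi x_0\|$. Finally, the analysis assumes that the directions $\nu_i$ are evaluated exactly, and its stability under evaluation errors remains to be studied.
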